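# How Much Must a Lifelong Bandit Remember? Tight Memory Bounds for Sequential Representation Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner solves $N$ linear bandit tasks in sequence, each for $\tau$ rounds on the unit ball of $\mathbb R^d$. The task parameters share an unknown $m$-dimensional subspace, so transfer can lower the regret per task from order $d\sqrt\tau$ to order $m\sqrt\tau$. We ask how many bits must be carried between tasks for this to happen. Writing down the subspace to the required accuracy takes about $\frac14 md\log_2\tau$ bits. We show that, for long tasks, $m\ll d$ and parameter norms bounded below, the answer is about $\frac14(m-1)d\log_2\tau$. A rough look at the current task can replace one column of the representation, and no more. More generally, we determine the trade-off between memory and regret. When $m\ge2$, regret falls linearly with memory. When $m=1$ it falls exponentially, and $d\log_2 d+O(d)$ bits suffice however long the tasks are. Our algorithm needs no task diversity, while our lower bound holds for every learner even on i.i.d. diverse tasks.

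## 1 Introduction

A recommendation service that meets its users one session at a time can use earlier sessions to serve later ones. It will usually keep a summary of those sessions and discard the raw interactions. Whatever benefit transfer brings must then pass through the summary, so it is natural to ask how large the summary has to be.

We study this in the sequential multi-task linear bandit model of Duong et al. [2024]. There are $N$ tasks of horizon $\tau$, with parameters $\theta_1,\dots,\theta_N$ in an unknown $m$-dimensional subspace of $\mathbb R^d$ and norms in $[\rho,1]$. A learner that remembers nothing has meta-regret of order $Nd\sqrt\tau$. An oracle that knows the subspace has meta-regret $O(Nm\sqrt\tau)$. Duong et al. showed that the oracle rate can be approached without any diversity assumption on the tasks. Their algorithm, BOSS, keeps a weight for every subspace in a fine cover. This leads to our question:

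> *How many bits must pass from one task to the next to achieve a given meta-regret?*

There is an obvious guess. An angular error $\varepsilon$ costs about $\tau\varepsilon^2$ per task, so the subspace should be known to accuracy about $\tau^{-1/4}$. It has about $md$ degrees of freedom, which suggests $\frac14md\log_2\tau$ bits. That many bits are indeed necessary if an accurate subspace must be selected before the task begins (Proposition 1).

In this paper, we show that the guess is wrong for general learners, and we find the correct value. Define

$$
\Lambda(r):=\frac{m-1}{2}\log_2\frac{\sqrt\tau}{r}+\log_2\frac{d}{r\sqrt\rho}. \tag{1}
$$

For sufficiently many and sufficiently long tasks, the least memory that allows meta-regret $Nr\sqrt\tau$ is

$$
\big(d-\Theta(r)\big)\,\Lambda(r)\;\pm\;O(md\log 2m)\quad\text{bits}.
$$

The coefficient of $d\Lambda(r)$ is exactly one in both bounds. The formula has three consequences.

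- **One column is free.** For $m\ge2$, $m=o(d)$, $\log d=o(\log\tau)$ and constant $\rho$, the oracle rate takes $(1+o(1))\frac14(m-1)d\log_2\tau$ bits. With any fixed fraction less, meta-regret is $\Omega(Nd\sqrt\tau)$, the same order as without transfer.
- **Rank one is special.** For $m=1$ the required memory does not grow with $\tau$.
- **The norm lower bound pays for the free column.** As $\rho$ decreases from a constant towards $\tau^{-1/2}$, the factor $m-1$ rises to $m$.

Our algorithm, KEYED, stores a message from which no accurate subspace can be read directly. It begins each task by forming a cheap, rough estimate of $\theta_n$, and uses that estimate as the key to decode the message. The lower bound shows that a low-regret learner, given one rough view of one task, can be made to reveal the entire representation with little further information.

### 1.1 Related work

**Representation transfer for linear bandits.** Yang et al. [2021] and Hu et al. [2021] study tasks played in parallel, and Qin et al. [2022] study sequential tasks under a diversity assumption. Duong et al. [2024] remove that assumption. Duong et al. [2026] give an efficient algorithm, BRESS, with a better regret bound. These works do not restrict memory, and we know of no earlier memory–regret trade-off for this model. Table 1 gives a comparison.

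**Learning with limited memory or advice.** Chen et al. [2022] prove memory lower bounds for continual PAC learning, where the learner must remain accurate on earlier tasks. Our learner is judged only on the current task. Work on streaming bandits limits the number of arms stored within one task [Agarwal et al., 2022]. Cutkosky et al. [2022] study a single bandit on the ball with a real-valued hint for the best action.

**Techniques we build on.** Our within-task routines are versions of explore-then-commit [Rusmevichientong and Tsitsiklis, 2010]. That paper also observes that low regret limits exploration orthogonal to the best action. Random meta-exploration and the division into hits and misses come from Duong et al. [2024]. Growing a basis from novel tasks appears in Balcan et al. [2015], and volume-doubling exchanges come from Awerbuch and Kleinberg [2008]. Compression with side information at the decoder is due to Slepian and Wolf [1973] and Wyner and Ziv [1976]. We use the graph-colouring form of Witsenhausen [1976] and the modular quantization of Zamir et al. [2002]. In our problem the side information approximates an arbitrary vector of the subspace, with coefficients known to neither encoder nor decoder.

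| Learner | Carried between tasks | Meta-regret |
|---|---|---|
| Independent tasks | nothing | $O(Nd\sqrt\tau)$ |
| BOSS [Duong et al., 2024] | weights on a cover of all subspaces | $\tilde O(Nm\sqrt\tau+N^{2/3}\tau^{2/3}dm^{1/3}+Nd^2+\tau md)$ |
| BRESS [Duong et al., 2026] | real-valued online PCA state | $\tilde O(Nm\sqrt\tau+N^{2/3}\tau^{2/3}d+Nd^2+\tau m)$ |
| KEYED (Theorem 1) | $(1+o(1))\,b_0$ bits | $O(Nm\sqrt\tau)+\tilde O(d^4\sqrt\tau)$ |
| Every learner (Theorem 2) | $(1-c)\,b_0$ bits, fixed $c\in(0,1)$ | $\Omega(c\,Nd\sqrt\tau)$ |

*Table 1: Here $b_0=\frac14(m-1)d\log_2\tau$, with $m\ge2$, $m=o(d)$, $\log d=o(\log\tau)$ and constant $\rho$. The guarantees of BOSS and BRESS also cover shorter tasks than ours does.*

## 2 Problem setup

In round $t\in[\tau]$ of task $n\in[N]$, the learner picks an action $A_{n,t}$ and observes $\langle A_{n,t},\theta_n\rangle$ plus independent, mean-zero, 1-sub-Gaussian noise. In the lower bounds and the corollaries the noise is standard Gaussian.

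**Assumption 1 (Shared subspace).** There is a fixed $B\in\mathbb R^{d\times m}$ with orthonormal columns $v_1,\dots,v_m$ such that every $\theta_n$ lies in $\operatorname{span}(B)$.

**Assumption 2 (Unit ball and bounded norms).** The action set is the Euclidean unit ball, and $0<\rho\le\|\theta_n\|\le1$ for all $n$.

The environment may choose $\theta_n$ after seeing the first $n-1$ tasks. The meta-regret is

$$
R_\tau:=\mathbb E\sum_{n=1}^N\sum_{t=1}^\tau\big(\|\theta_n\|-\langle A_{n,t},\theta_n\rangle\big).
$$

**Definition 1.** A *$b$-bit learner* enters task $n$ with a state $W_n\in\{0,1\}^b$. Its actions in that task, and the next state $W_{n+1}$, may depend only on $W_n$, the history of the current task, fresh randomness, and $(n,N,\tau,d,m,\rho)$.

Working memory within a task is unrestricted. We write $\log$ for $\log_2$. Unless stated otherwise, $C$ and the constants in $O,\Omega,\Theta$ are absolute, and $\tilde O$ also hides logarithmic factors. We read $0/\|0\|$ as an arbitrary unit vector.

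## 3 Algorithm

Fix an integer $r$ with $m\le r\le d/8$. The aim is regret $O(r\sqrt\tau)$ per task. Let $\bar d:=d+3\ln(N\tau)$, and assume for a large enough constant $C$ that

$$
\rho\, r\sqrt\tau\ \ge\ C m^2 d\,\bar d. \tag{2}
$$

Set

$$
\varepsilon:=\Big(\frac r{\sqrt\tau}\Big)^{1/2},\qquad \gamma:=\frac\varepsilon m,\qquad \zeta:=\frac dr\,\varepsilon,\qquad p:=\frac{r^2}{m^2d\bar d},\qquad J_0:=\lceil\log(1/\rho)\rceil .
$$

**High-level idea.** Consider a task of unit norm. The learner needs its direction to accuracy $\varepsilon$. Within its regret budget it can explore all of $\mathbb R^d$ and reach accuracy $\zeta$. The ratio $\zeta/\varepsilon=d/r$ does not depend on $\tau$. So the task itself supplies all but the last few digits of one vector in the subspace, and the memory needs to supply only the rest.

Two further devices handle general norms and general $r$. We rescale a task of norm about $s$ to have norm $\sqrt s$, which makes the required accuracy the same for all tasks. We also store nothing about the last $r+3$ coordinates, since they can be relearned within budget.

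Let $D:=d-r-3$, and let $P:\mathbb R^d\to\mathbb R^D$ keep the first $D$ coordinates. Let $h:=\gamma/\sqrt D$, and let $\mathcal G$ be the set of points of $h\mathbb Z^D$ with norm at most 2. The state is $W=\mathrm{Enc}(X)$, where $X$ is a list of at most $m$ points of $\mathcal G$, initially empty. We identify a list with the matrix having those columns.

For a subspace $U$, the routine $\mathrm{Est}(U,k)$ plays each vector of an orthonormal basis of $U$ exactly $\lceil k\rceil$ times. It returns the vector in $U$ whose coordinates are the average rewards.

**Algorithm 1: KEYED, on one task with state $W$**

1. *Scale.* For $s=1,\frac12,\frac14,\dots$, compute $\hat\theta=\mathrm{Est}(\mathbb R^d,48\bar d/s^2)$. Stop once $\|\hat\theta\|\ge3s/4$ or $s\le\rho$. Define $\nu(v):=\sqrt s\,v/\|v\|$.
2. With probability $p$, *meta-explore*:
   - Set $z=y=\nu(\mathrm{Est}(\mathbb R^d,192\bar d/(s\gamma^2)))$ and $X=\mathrm{Dec}(W,y)$.
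   - Round $Py$ to the nearest $x\in\mathcal G$.
   - If $\operatorname{dist}(x,\operatorname{span}X)>4\varepsilon$, *update*. Append $x$ to $X$. If $X$ now has $m+1$ entries, delete the one whose removal leaves the largest $m$-dimensional volume. Set $W=\mathrm{Enc}(X)$.
3. Otherwise, *meta-exploit* and leave $W$ unchanged:
   - Set $y=\nu(\mathrm{Est}(\mathbb R^d,128d/(s\zeta^2)))$ and $X=\mathrm{Dec}(W,y)$.
   - Set $U=P^{-1}(\operatorname{span}X)$ and $z'=\nu(\mathrm{Est}(U,\sqrt\tau/s))$.
   - Let $z$ be the projection of $z'$ onto the ball of radius $\zeta$ around $y$.
4. Play $z/\|z\|$ for the remaining rounds.

**The lower level.** Write $\phi_n:=\nu(\theta_n)$. This vector belongs to

$$
\Phi:=\{\phi\in\operatorname{span}(B):\ \|\phi\|^2\in\{1,2^{-1},\dots,2^{-J_0}\}\}.
$$

Call a list *valid* if each entry is within $\gamma$ of $P\Phi$. Call task $n$ a *hit* if the stored list satisfies $\operatorname{dist}(P\phi_n,\operatorname{span}X)\le5\varepsilon$, and a *miss* otherwise. A *failure* occurs if step 1 ends with $\|\theta_n\|\notin[s/2,2s]$, or if step 2 produces $\|y-\phi_n\|>\gamma/2$.

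**Lemma 1.** *Under (2), steps 1–3 take at most $\tau$ rounds, and the probability of any failure in the $N$ tasks is at most $(N\tau)^{-2}$. Suppose the state encodes a valid list using the code of Lemma 3, and step 1 has not failed. Then, given the history through step 1, the expected regret of the task is $O(r\sqrt\tau)$ for a hit and $O(d^2\sqrt\tau/r)$ for a miss.*

The proof is in Appendix A.

**The upper level.** The list rarely needs to change, whatever the order of the tasks.

**Lemma 2.** *Start from the empty list and apply the update rule of step 2 to any sequence of points of $\mathcal G$ within $\gamma$ of $P\Phi$. Then at most $m\log(1/\varepsilon)$ updates occur.*

The list can also be compressed so that a rough estimate of any task recovers it exactly.

**Lemma 3.** *Under (2), there are maps $\mathrm{Enc}$ and $\mathrm{Dec}$, not depending on $B$, with messages of $(d-r)\Lambda(r)+O(md\log2m)$ bits and the following property. If $X$ is valid and $\operatorname{dist}(y,\Phi)\le\zeta$, then $\mathrm{Dec}(\mathrm{Enc}(X),y)=X$.*

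Both lemmas are proved in Appendix B.

**Remark 1.** Lemma 3 does not require $Py$ to be near the span of $X$. A task pointing in a new direction still decodes the memory. This is why no diversity assumption is needed.

## 4 Performance Guarantees

**Theorem 1 (Upper bound).** *Let $r$ be an integer with $m\le r\le d/8$, and assume (2). Then KEYED is a $b$-bit learner with*

$$
b\le(d-r)\Lambda(r)+O(md\log2m),\qquad R_\tau=O\big(Nr\sqrt\tau+d^3\bar d\sqrt\tau\ln\tau\big).
$$

*The same regret is achievable in polynomial time with $(d-r)\Lambda(r)+O(md\log d+m^2\log\tau)$ bits.*

**Theorem 2 (Lower bound).** *Let $m\le r\le d/2$ and $\rho r\sqrt\tau\ge d^2$. For any $N$, if a $b$-bit learner has $R_\tau\le Nr\sqrt\tau$ on every fixed task sequence satisfying Assumptions 1 and 2, then*

$$
b\ \ge\ (d-Cr)\Lambda(r)-Cmd .
$$

*It is enough that the regret bound hold on average in one environment where, given $B$, the tasks are i.i.d. with $\mathbb E[\theta_n\theta_n^\top\mid B]\succeq BB^\top/(2m)$.*

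Together they give the formula from the introduction.

**Corollary 1.** *Let $Cm\le r\le d/2$ and $N\ge d^3\bar d\ln\tau$, and assume (2). The least $b$ for which some $b$-bit learner guarantees $R_\tau\le Nr\sqrt\tau$ satisfies*

$$
(d-Cr)\Lambda(r)-Cmd\ \le\ b\ \le\ (d-r/C)\Lambda(r)+Cmd\log2m .
$$

We can also read the result as a regret curve. Let $R^\star(b)$ be the optimal worst-case meta-regret of $b$-bit learners.

**Corollary 2.** *Fix $d$ and $m$, and let $N=\tau$ be sufficiently large.*

1. *Let $m\ge2$, $\rho=\rho_0\tau^{-\kappa}$ and $b=\lfloor\frac\beta4\log\tau\rfloor$, for fixed $\rho_0\in(0,1]$, $\kappa\in[0,\frac12)$ and $\beta\ge0$. Put*
$$
d_\beta:=d-\frac{\beta}{m-1+2\kappa}.
$$
*Then $R^\star(b)=\Theta(Nd_\beta\sqrt\tau)$ if $d_\beta\ge Cm$, and $R^\star(b)=O(Nm\sqrt\tau)$ otherwise.*
2. *Let $m=1$ and fix $\rho$. Then $R^\star(b)=\Theta(Nd\,2^{-b/d}\sqrt\tau)$ whenever $d\,2^{-b/d}\ge C$, with constants depending only on $\rho$.*

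**Comparison with subspace selection.** BOSS and BRESS select a subspace before seeing the task. Doing so accurately costs all $m$ columns.

**Proposition 1.** *There is a distribution of $B$ such that the following holds for every $\varepsilon\in(0,1]$. Suppose a subspace $U$ of dimension at most $k$ is computed from a $b$-bit message and independent randomness, and $\frac1m\sum_i\mathbb E\operatorname{dist}(v_i,U)^2\le\varepsilon^2$. Then $b\ge m(d-m-k)\log(1/\varepsilon)-O(md)$.*

In the regime of Table 1, the state of a memory-optimal learner therefore does not by itself determine an $O(m)$-dimensional subspace of the required accuracy.

**Comparison with earlier regret bounds.** With $r=m$, Theorem 1 reaches the oracle rate after $\tilde O(d^4/m)$ tasks. The bounds for BOSS and BRESS reach it only after a number of tasks that grows like $\sqrt\tau$.

Theorem 1 is proved in Appendix C. Theorem 2 and Proposition 1 are proved in Appendices D and E, and the corollaries in Appendix F. We outline the lower bound here.

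*Proof sketch of Theorem 2.* Suppose an observer knows the learner's state. Suppose it also knows a unit vector $u\in\operatorname{span}(B)$ up to Gaussian noise of size about $\tau^{-1/4}$ per coordinate. It then watches the learner play task $u$.

A low-regret learner plays close to $u$, and this has two effects. First, the rewards give the observer only $O(r)$ nats of new information. Second, the average action locates $u$ so well that a constant-factor sharper observation of $u$ adds only $O(r)$ more. Without the learner, that sharpening would cost order $d$ nats.

This step operates at a single scale, so on its own it yields no $\log\tau$ factor. We repeat it by changing the task. The vectors $v_i(\psi):=v_1\cos\psi+v_i\sin\psi$ satisfy

$$
v_i(2\psi)=2\cos\psi\cdot v_i(\psi)-v_1. \tag{3}
$$

Doubling the angle by (3) inflates the noise by a constant factor, and watching one more task restores it. Starting from a tiny angle, we reach $v_i$ in about $\frac12\log(\sqrt\tau/r)$ steps. A similar ladder over the norms $\rho,2\rho,\dots,1$ lets us start from an even rougher view of $v_1$.

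Thus the state, one rough view of $v_1$, and $O(r\Lambda(r)+md)$ further nats determine all $m$ columns accurately. The state must contain the rest of that information.

## 5 Discussion and Future Work

We have determined, to leading order, how much information must pass between tasks for representation transfer on the unit ball. The amount is the same for i.i.d. diverse tasks and for adaptively chosen ones.

Several questions remain. Condition (2) lets one task determine its own parameter accurately. For shorter tasks the learner must pool evidence in its memory, and we do not know the cost. The additive terms in Corollary 1 differ by a factor $\log 2m$, and the constant in front of $r$ is undetermined. Both proofs use the curvature of the ball, so other action sets may have other thresholds. Finally, restricting working memory within a task would rule out our decoder and may change the answer.

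## A Proof of Lemma 1: Regret within a task

For $\hat\theta=\mathrm{Est}(U,k)$ on a task $\theta$, we have $\mathbb E\|\hat\theta-\theta\|^2\le\operatorname{dist}(\theta,U)^2+\dim(U)/k$.

When $U=\mathbb R^d$, the error is a sub-Gaussian vector with variance proxy $1/k$. By Hsu et al. [2012], its squared norm exceeds $(d+2\sqrt{dx}+2x)/k$ with probability at most $e^{-x}$. Hence

$$
\Pr\big(\|\hat\theta-\theta\|^2>(2d+3x)/k\big)\le e^{-x}. \tag{4}
$$

**Length.** We always have $s>\rho/2$. Steps 1, 2 and 3 take $O(d\bar d/s^2)$, $O(m^2d\bar d\sqrt\tau/(rs))$ and $O(r\sqrt\tau/s)$ rounds respectively. The last bound uses $\dim U\le m+r+3\le5r$. Condition (2) implies $\rho\sqrt\tau\ge C\bar d$, and together these make each length at most $\tau/3$.

**Rescaling.** Suppose $s/2\le\|\theta\|\le2s$, and put $\phi=\nu(\theta)$. The inequality $\big\|\frac a{\|a\|}-\frac c{\|c\|}\big\|\le2\|a-c\|/\|c\|$ gives

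$$
\|\nu(\hat\theta)-\phi\|^2\le\frac{16}s\|\hat\theta-\theta\|^2,\qquad
\|\theta\|-\Big\langle\frac z{\|z\|},\theta\Big\rangle=\frac{\|\theta\|}2\Big\|\frac z{\|z\|}-\frac\phi{\|\phi\|}\Big\|^2\le4\|z-\phi\|^2. \tag{5}
$$

**Failures.** Apply (4) with $x=3\ln(N\tau)$ to every estimate in steps 1 and 2. There are at most $J_0+2\le\tau$ of these per task. So all the bounds hold except with probability $(N\tau)^{-2}$.

On that event, each estimate in step 1 has error at most $s/4$. Stopping at $s$ then implies $\|\theta\|\ge s/2$. Not having stopped at $2s$ implies $\|\theta\|<2s$, and this is automatic when $s=1$. In step 2, (5) gives $\|y-\phi\|^2\le\gamma^2/4$. So there is no failure.

**Regret.** Each round costs at most $2\|\theta\|\le4s$. Step 1 therefore costs $O(d\bar d/\rho)=O(r\sqrt\tau)$.

Step 2 costs $O(r\sqrt\tau/p)$ and is taken with probability $p$. By (5), the greedy rounds after it cost $O(\tau\gamma^2)=O(r\sqrt\tau)$ in expectation.

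Step 3 costs $O(r\sqrt\tau)$. The greedy rounds after it cost at most $4\tau\,\mathbb E\|z-\phi\|^2$. We split this expectation into two cases.

- *Case $\|y-\phi\|>\zeta$.* Whatever list is decoded, $\|z-\phi\|\le2\|y-\phi\|$. By (4) with $x=2dt$ and by (5), $\Pr(\|y-\phi\|^2>t\zeta^2)\le e^{-2dt}$ for $t\ge1$. This case contributes at most $8e^{-2d}\zeta^2=O(\varepsilon^2)$.
- *Case $\|y-\phi\|\le\zeta$.* The stored list is decoded correctly, so $\operatorname{dist}(\phi,U)=\operatorname{dist}(P\phi,\operatorname{span}X)$. Also $\|z-\phi\|\le\min\{\|z'-\phi\|,2\zeta\}$. Since $\operatorname{dist}(\theta,U)^2\le4s\operatorname{dist}(\phi,U)^2$, (5) gives
$$
\mathbb E\big[\|z'-\phi\|^2\mid y\big]\le64\operatorname{dist}(\phi,U)^2+80\varepsilon^2 .
$$

Thus the greedy rounds cost $O(\tau\varepsilon^2)=O(r\sqrt\tau)$ for a hit, and $O(\tau\zeta^2)=O(d^2\sqrt\tau/r)$ for a miss. ∎

## B Proofs of Lemmas 2 and 3: Maintaining and encoding the list

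### B.1 The number of updates

For a list with $j$ entries let $\Psi(X):=\operatorname{vol}_j(X)/(2\varepsilon)^j$, where $\operatorname{vol}_j(X)=\det(X^\top X)^{1/2}$. The empty list has $\Psi=1$. Entries have norm at most 2 and $\varepsilon\le1$, so $\Psi\le\varepsilon^{-m}$ always. It suffices to show that each update at least doubles $\Psi$.

Appending $x$ multiplies the volume by more than $4\varepsilon$. This settles the case without deletion.

Otherwise let $X^+$ be the enlarged list. Its $m+1$ entries are within $\gamma$ of vectors in $P\operatorname{span}(B)$, and those vectors are linearly dependent. Normalize a dependence so that its largest coefficient, at index $i$, has modulus 1. Then entry $i$ is within $(m+1)\gamma\le2\varepsilon$ of the span of the other entries. Hence

$$
4\varepsilon\operatorname{vol}_m(X)<\operatorname{vol}_{m+1}(X^+)\le2\varepsilon\operatorname{vol}_m(X^+\text{ without entry }i),
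$$

and the best deletion at least doubles the volume. ∎

### B.2 The code

Let $\xi:=3m\zeta/\sqrt\rho$. By (2), $\varepsilon\le\xi\le1$. Say that a full list $X\in\mathcal G^m$ *fits* $y$ if there are $\lambda\in\mathbb R^m$ and $\mu\in\mathbb R$ with

$$
\|\lambda\|_\infty=1,\qquad\|X\lambda-\mu Py\|\le\xi. \tag{6}
$$

When $m=1$ we also require $|\mu|=2^{j/2}$ for an integer $j$ with $|j|\le J_0$.

**Valid lists fit.** Let $\|x_i-P\phi_i\|\le\gamma$ and $\|y-\phi\|\le\zeta$, with $\phi_1,\dots,\phi_m,\phi\in\Phi$. These $m+1$ vectors are dependent and $\phi\ne0$. So $\sum_i\lambda_i\phi_i=\mu\phi$ for some $\mu$ and some $\lambda$ with $\|\lambda\|_\infty=1$. Taking norms gives $|\mu|\le m\sqrt{2/\rho}$, and shows that $\mu$ has the required form when $m=1$. Therefore $\|X\lambda-\mu Py\|\le m\gamma+|\mu|\zeta\le\xi$.

**The confusion graph.** Join two distinct full lists $X,X'$ if they fit a common $y$. Let the witnesses be $(\lambda,\mu)$ and $(\lambda',\mu')$, named so that $|\mu'|\le|\mu|$. Direct the edge from $X$ to $X'$. Writing $\mu'=t\mu$ with $|t|\le1$, we get

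$$
\|X'\lambda'-tX\lambda\|\le2\xi. \tag{7}
$$

We bound the out-degree of $X$. By comparing volumes, a ball of radius $a\ge\gamma$ contains at most $(7a/\gamma)^D$ points of $h\mathbb Z^D$. To specify $X'$, first choose an index $i$ with $|\lambda'_i|=1$ and the other $m-1$ columns. There are at most $m(14/\gamma)^{(m-1)D}$ choices. The remaining column $x'_i$ then lies in one of $M$ balls of radius $3\xi$, where $M$ is as follows.

- If $m\ge2$, (7) puts $x_i'$ within $2\xi$ of the span of $X$ and the other columns of $X'$. This span has dimension at most $2m-1\le3(m-1)$. A $\xi$-net of its ball of radius 2 gives $M\le(5/\xi)^{3(m-1)}$.
- If $m=1$, (7) puts $x_1'$ within $2\xi$ of $\pm2^{-j/2}x_1$ for some $0\le j\le2J_0$. So $M\le4J_0+2$.

Note that $\Lambda(r)=(m-1)\log(1/\varepsilon)+\log(d/(r\sqrt\rho))$. In both cases, therefore, $\log M\le3\Lambda(r)+O(m)$. The out-degree is at most

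$$
Q:=\big\lceil m\,(14/\gamma)^{(m-1)D}\,M\,(21\xi/\gamma)^D\big\rceil .
$$

Since $1/\gamma=m/\varepsilon$ and $\xi/\gamma=3m^2d/(r\sqrt\rho)$,

$$
\log Q\le(D+3)\Lambda(r)+O(md\log2m)=(d-r)\Lambda(r)+O(md\log 2m).
$$

**Colouring.** Every subgraph has average degree at most $2Q$, so the graph has a proper colouring with $2Q+1$ colours. Encode a full list by its colour. At most one list of each colour fits a given $y$. The decoder returns that list, or the empty list if there is none.

Lists with fewer than $m$ entries number at most $Q$, and each gets its own message. In total there are at most $3Q+1$ messages. ∎

### B.3 A polynomial-time code

Store short lists verbatim. For a full list $X$, let $w$ consist of the first $D-m+1$ entries of its first column. Let $T(w)$ be the $D\times m$ matrix whose $j$th column is $w$ shifted down by $j-1$ places and padded with zeros. Then $T(w)\lambda$ is the convolution $\lambda*w$. Store three items:

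1. a set $I$ of at most $m$ row indices and the submatrix $X_I$, such that every row of $X$ is a combination of these rows with coefficients in $[-2,2]$;
2. the matrix $X^\circ=X-T(w)$, which has $(m-1)(D+1)$ entries that are not identically zero, each a multiple of $h$ in $[-4,4]$;
3. the entries of $w/h$ modulo $Q':=\lceil20m\xi(2D)^{m-1}/h\rceil+1$.

The first item is a 2-approximate barycentric spanner of the rows, which can be found in polynomial time [Awerbuch and Kleinberg, 2008]. The total length is $D\Lambda(r)+O(md\log d+m^2\log\tau)$ bits.

To decode, minimize $|\mu'|$ subject to $\|\lambda'\|_\infty=1$ and $\|X_I\lambda'-\mu'(Py)_I\|_\infty\le\xi$. By sign symmetry, this takes $m$ linear programs.

The witness $(\lambda,\mu)$ in (6) is feasible, so $\mu'=t\mu$ with $|t|\le1$. Then $\|X_I(\lambda'-t\lambda)\|_\infty\le2\xi$, and item 1 gives $\|X(\lambda'-t\lambda)\|_\infty\le4m\xi$. Hence $\|X\lambda'-\mu'Py\|_\infty\le5m\xi$.

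One more linear program therefore finds $\hat w$ with $\|X^\circ\lambda'+\lambda'*\hat w-\mu'Py\|_\infty\le5m\xi$. It follows that $\|\lambda'*(w-\hat w)\|_\infty\le10m\xi$.

Factor the polynomial with coefficients $\lambda'$ over $\mathbb C$. Write it as a scalar $c$ times at most $m-1$ linear factors, each having largest coefficient of modulus 1. Since $\|\lambda'\|_\infty=1$, we have $|c|\ge2^{-(m-1)}$. Convolution with one factor is undone by forward or backward substitution, which increases the sup norm by a factor of at most $D$. Thus

$$
\|w-\hat w\|_\infty\le10m\xi(2D)^{m-1}<Q'h/2.
$$

Item 3 now determines $w$ exactly, and $X=X^\circ+T(w)$. ∎

## C Proof of Theorem 1: Meta-regret guarantee

The memory bounds come from Appendices B.2 and B.3. Apart from the code, Algorithm 1 uses only standard linear algebra.

Until the first failure, the state encodes a valid list. Indeed, the state changes only in step 2. There, $\|y-\phi_n\|\le\gamma/2$ ensures correct decoding. Rounding moves $Py$ by at most $\gamma/2$, so $\|x-P\phi_n\|\le\gamma$.

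Let $E_n$ be the event that no failure has occurred through step 1 of task $n$ and that task $n$ is a miss. Suppose $E_n$ holds and the task meta-explores. Then either the first failure occurs, or $\operatorname{dist}(x,\operatorname{span}X)>5\varepsilon-\gamma\ge4\varepsilon$ and the list is updated. The coin is independent of $E_n$, so Lemma 2 gives

$$
p\sum_n\Pr(E_n)\le m\log(1/\varepsilon)+1 .
$$

Failures contribute at most $2N\tau\cdot(N\tau)^{-2}$ to the meta-regret. By Lemma 1 and $m\le r$,

$$
R_\tau=O\Big(Nr\sqrt\tau+\frac{d^2\sqrt\tau}r\cdot\frac{m\ln\tau}p\Big)=O\big(Nr\sqrt\tau+d^3\bar d\sqrt\tau\ln\tau\big).\qquad∎
$$

## D The information revealed by one task

Information is measured in nats. For any kernel $\mathsf Q$, we have the standard bound

$$
I(B;S\mid V)\le\mathbb E\,\mathrm{KL}\big(\mathsf P_{S\mid B,V}\,\big\|\,\mathsf Q_{S\mid V}\big). \tag{8}
$$

In particular, let $u$ be a function of $B$, let $\tilde u$ be a function of $V$, and let $Z\sim\mathcal N(0,I_d)$ be independent of $(B,V)$. Then

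$$
I(B;u+\sigma Z\mid V)\le\frac{\mathbb E\|u-\tilde u\|^2}{2\sigma^2}. \tag{9}
$$

In the next lemma, $(B,W)$ has an arbitrary joint law. We fix a single-task policy that may depend on $W$.

**Lemma 4 (Sharpening).** *Let $u$ be a unit vector determined by $B$, and let $s\in(0,1]$. Let $V$ determine $W$, a vector $\hat u$, and $Y=u+\sigma Z$, where $Z\sim\mathcal N(0,I_d)$ is independent of $(B,W,\hat u)$.*

*Run the policy from $W$ on the task $su$, with fresh randomness and noise. Let $H$ be the history, $\bar a$ the average action, and $R$ the expected regret. Let $Y'=u+\sigma'Z'$ with a fresh $Z'\sim\mathcal N(0,I_d)$. Put*

$$
\alpha=s\sqrt\tau\,\sigma^2,\qquad\alpha'=\frac1{s\sqrt\tau\,\sigma'^2},\qquad q=s\sqrt\tau\,\mathbb E\|\hat u-u\|^2 .
$$

*Then $s\sqrt\tau\,\mathbb E\|\bar a-u\|^2\le2R/\sqrt\tau$, and*

$$
I(B;H,Y'\mid V)\le(\alpha+\alpha')\frac R{\sqrt\tau}+\ln(1+\alpha+q)+1 .
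$$

*Proof.* For $\|a\|\le1$ we have $1-\langle a,u\rangle\ge\frac12\|a-u\|^2$. The actions $a_t$ therefore satisfy

$$
\sum_{t=1}^\tau\mathbb E\|a_t-u\|^2\le2R/s. \tag{10}
$$

The first claim follows by convexity.

The policy measures the direction $u$ almost $\tau$ times, so we treat that direction separately. With a fresh $g\sim\mathcal N(0,1)$, define

$$
K:=\langle u,Y\rangle-1+\frac g{s\sqrt\tau}=\sigma\langle u,Z\rangle+\frac g{s\sqrt\tau}.
$$

By the chain rule,

$$
I(B;H,Y'\mid V)\le I(B;K\mid V)+I(B;H\mid V,K)+I(B;Y'\mid V,K,H).
$$

*First term.* The quantity $\hat K:=\frac12(\|Y\|^2-1-\|Y-\hat u\|^2)$ is a function of $V$. Expanding the squares gives

$$
K-\hat K=\tfrac12\|u-\hat u\|^2+\sigma\langle u-\hat u,Z\rangle+\frac g{s\sqrt\tau}.
$$

Since $Z$ is independent of $u-\hat u$,

$$
s\sqrt\tau\,\mathbb E|K-\hat K|\le q/2+\sqrt{\alpha q}+1\le1+\alpha+q.
$$

A real random variable with mean absolute value $a$ has differential entropy at most $\ln(2ea)$. Given $(B,V)$, the variable $s\sqrt\tau K$ is Gaussian with variance 1. Hence

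$$
I(B;K\mid V)\le\ln\big(2e(1+\alpha+q)\big)-\tfrac12\ln(2\pi e)\le\ln(1+\alpha+q)+\tfrac12 .
$$

*Second term.* In (8), let $\mathsf Q$ run the same policy with unit-variance Gaussian rewards of mean $s(\langle a,Y\rangle-K)$. The true mean minus this mean is

$$
-s\sigma\langle a-u,Z\rangle+g/\sqrt\tau .
$$

Under the true law, $H$ is a function of $(B,W)$ and fresh randomness. So $(Z,g)$ is independent of $(u,H)$. The chain rule for KL divergence and (10) give

$$
I(B;H\mid V,K)\le\frac12\sum_t\Big(s^2\sigma^2\,\mathbb E\|a_t-u\|^2+\frac1\tau\Big)\le\alpha\frac R{\sqrt\tau}+\frac12 .
$$

*Third term.* By (9) with $\tilde u=\bar a$, it is at most $R/(s\tau\sigma'^2)=\alpha'R/\sqrt\tau$. ∎

## E Proofs of Theorem 2 and Proposition 1: Memory lower bounds

### E.1 The distribution of $B$

Draw the columns in order. Given $v_1,\dots,v_{i-1}$, fix an orthonormal basis of their orthogonal complement, which has dimension at least $d-m+1$. In this basis, let the first $d-m$ coordinates of $v_i$ be independent and uniform on $[-d^{-1/2},d^{-1/2}]$. Let the next coordinate be the positive number that makes $\|v_i\|=1$, and set any others to zero.

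For $\varepsilon>0$ let $Y^{(i)}=v_i+\varepsilon Z^{(i)}/\sqrt d$, with independent standard Gaussian vectors $Z^{(i)}$. For a uniform coordinate, the information in its noisy copy is at least its differential entropy minus that of the noise. This difference is

$$
\tfrac12\ln(4/d)-\tfrac12\ln(2\pi e\varepsilon^2/d)\ge\ln(1/\varepsilon)-1.
$$

Therefore

$$
I(B;Y^{(1)},\dots,Y^{(m)})\ge\sum_iI(v_i;Y^{(i)}\mid v_1,\dots,v_{i-1})\ge m(d-m)\big(\ln(1/\varepsilon)-1\big). \tag{11}
$$

**Proof of Proposition 1.** We have $I(B;U)\le b\ln2$. Take an $\varepsilon$-net of the unit ball of $U$ with at most $(3/\varepsilon)^k$ points. Let $\tilde v_i$ be the net point nearest to $v_i$, so that $\|v_i-\tilde v_i\|^2\le\operatorname{dist}(v_i,U)^2+\varepsilon^2$. Reveal $U$, then the $\tilde v_i$, and apply (9). The left side of (11) is then at most $b\ln2+mk\ln(3/\varepsilon)+md$. Rearranging proves the claim. ∎

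### E.2 A chain of observations

Let $\varepsilon=(r/\sqrt\tau)^{1/2}$. The hypotheses of Theorem 2 give $\varepsilon\le r/d\le\frac12$. Put

$$
J=\lceil\log(1/\varepsilon)\rceil,\qquad\psi_j=2^{j-J}\pi/2,\qquad L=J_0+(m-1)J\le2\Lambda(r)+m .
$$

Let $W$ be jointly distributed with $B$, and fix a single-task policy depending on $W$. We reveal a sequence of pairs $(Y_k,\hat u_k)$. Step $k$ concerns a unit vector $u_k\in\operatorname{span}(B)$, and $Y_k=u_k+\sigma_kZ_k$ with a fresh standard Gaussian $Z_k$. There are two kinds of step.

- In a *seed step*, $\hat u_k$ is a second observation of $u_k$, with independent noise of the same size.
- In a *task step*, $\hat u_k$ is the average action in a fresh run of the policy from $W$ on the task $s_ku_k$. We write $r_k\sqrt\tau$ for the expected regret of that run.

The family $(Z_k)$ is independent of $B$, $W$ and all the $\hat u_k$.

The steps are listed below. They occur in the order (a), (b), then (c) and (d) for each $i=2,\dots,m$, and finally (e). The last step of (b) is called the *anchor*. It has $u_k=v_1$ and $s_k=1$.

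| Group | Kind | $u_k$ | $s_k$ | $\sqrt\tau\,\sigma_k^2$ |
|---|---|---|---|---|
| (a) | seed | $v_1$ | | $d/(r\rho)$ |
| (b), $j=0,\dots,J_0$ | task | $v_1$ | $\min\{2^j\rho,1\}$ | $1/s_k$ |
| (c) | seed | $v_i(\psi_0)$ | | $1$ |
| (d), $j=1,\dots,J$ | task | $v_i(\psi_j)$ | $1$ | $1$ |
| (e), $i=1,\dots,m$ | task | $v_i$ | $1$ | $r/d$ |

Let $V_k$ consist of $W$ and the pairs revealed before step $k$. We bound $\iota_k:=I(B;Y_k,\hat u_k\mid V_k)$ for each step.

**Seed steps.** For (a), let $\delta^2=d\sigma_k^2=d^2/(\rho r\sqrt\tau)\le1$. The unit sphere has a $\delta$-net of size at most $2d(3/\delta)^{d-1}$. This follows by packing balls of radius $\delta/2$ into the shell between radii $1\pm\delta/2$. Reveal the net point nearest to $v_1$, and apply (9) twice:

$$
\iota_k\le\ln\big(2d(3/\delta)^{d-1}\big)+d=\frac{d-1}2\ln\frac{\rho r\sqrt\tau}{d^2}+O(d).
$$

For (c), apply (9) twice with $\tilde u$ equal to the anchor's $Y$. Since $\|v_i(\psi_0)-v_1\|\le\psi_0\le\pi\varepsilon/2$, we get $\iota_k\le\sqrt\tau\psi_0^2+d\le4d$.

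**Task steps.** Apply Lemma 4 with $V=V_k$ and $Y'=Y_k$. The input pair $(Y,\hat u)$ is built from an earlier step $k'$, as follows.

- In (b), it is the pair of the preceding step $k'$.
- In (d), it is $2\cos\psi_{j-1}$ times the pair of the preceding step $k'$, minus the anchor's pair. By (3), $Y$ is then $u_k$ plus Gaussian noise of variance at most $5/\sqrt\tau$ per coordinate.
- In (e), it is the pair of step $k'$, where $k'$ is the anchor if $i=1$, and otherwise the last step of (d) for that $i$. Note that $v_i(\psi_J)=v_i$.

In each case the noise in $Y$ is a linear combination of earlier $Z$'s. So the independence hypothesis of Lemma 4 holds. Using the first claim of that lemma to bound $q$, we obtain the following values.

| Step | $\alpha$ | $\alpha'$ | $q$ |
|---|---|---|---|
| (b), $j=0$ | $d/r$ | $1$ | $d^2/r$ |
| (b), $j\ge1$ | $\le2$ | $1$ | $\le4r_{k'}$ |
| (d), $j=1$ | $\le5$ | $1$ | $\le8d+4r_{\rm anchor}$ |
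| (d), $j\ge2$ | $\le5$ | $1$ | $\le16r_{k'}+4r_{\rm anchor}$ |
| (e) | $1$ | $d/r$ | $\le2r_{k'}$ |

In the first row, $\ln(1+\alpha+q)=O(\ln d)$. In the other rows, use $\ln(1+\alpha+q)\le\alpha+q$. The three middle rows cover $L$ steps in total, and the third row covers $m-1$ of them. Summing over all steps gives

$$
\sum_k\iota_k\le\frac{d-1}2\ln\frac{\rho r\sqrt\tau}{d^2}+\sum_{\text{task steps }k}\omega_kr_k+O(L+md). \tag{12}
$$

Here the weights $\omega_k>0$ depend only on $(d,m,\tau,\rho,r)$, and they satisfy $\sum_k\omega_k=O(L+md/r)$.

### E.3 Completing the proof of Theorem 2

Draw $B$ as in Appendix E.1. Given $B$, draw each task independently as follows.

- With probability $\frac12$, it is a uniformly random column of $B$.
- Otherwise it is $s_ku_k$, for a task step $k$ chosen with probability proportional to $\omega_k$.

All norms lie in $[\rho,1]$, and $\mathbb E[\theta_n\theta_n^\top\mid B]\succeq BB^\top/(2m)$.

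Suppose the learner's expected meta-regret in this environment is at most $Nr\sqrt\tau$. Then some task $n$ has expected regret at most $r\sqrt\tau$. Apply Appendix E.2 to $W=W_n$ and the learner's policy for that task. The random choices that select task $n$ are independent of $(B,W_n)$, so

$$
\sum_k\omega_kr_k\le2r\sum_k\omega_k=O(rL+md)=O(r\Lambda(r)+md).
$$

The observations in group (e) are distributed as in (11). By the chain rule, their mutual information with $B$ is at most $I(B;W)+\sum_k\iota_k$. Also $I(B;W)\le b\ln2$. Combining (11) and (12) and converting to bits,

$$
\begin{aligned}
b&\ge\frac{m(d-m)}2\log\frac{\sqrt\tau}r-\frac{d-1}2\log\frac{\rho r\sqrt\tau}{d^2}-O(r\Lambda(r)+md)\\
&=\frac{(m-1)(d-m-1)}2\log\frac{\sqrt\tau}r+(d-1)\log\frac d{r\sqrt\rho}-O(r\Lambda(r)+md)\\
&\ge(d-m-1)\Lambda(r)-O(r\Lambda(r)+md).
\end{aligned}
$$

Since $m+1\le2r$, the theorem follows. ∎

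## F Proofs of the corollaries

**Corollary 1.** The lower bound is Theorem 2.

For the upper bound, let $C_1\ge2$ be the constant in the regret bound of Theorem 1. Run KEYED with $r'=\lfloor r/(2C_1)\rfloor$. For large $C$, the hypotheses of Theorem 1 hold for $r'$, and $r'\ge r/(4C_1)$. By the assumption on $N$, the meta-regret is at most $C_1N(r'+1)\sqrt\tau\le Nr\sqrt\tau$. Finally, $\Lambda(r')=\Lambda(r)+O(m)$. ∎

**Corollary 2.** In both parts, (2) holds and the second regret term of Theorem 1 is negligible once $\tau$ is large.

If the value of $r$ chosen below for an upper bound exceeds $d/8$, we use no memory. We run step 1 and then act greedily on $\mathrm{Est}(\mathbb R^d,\sqrt\tau/s)$. By (5), this costs $O(d\sqrt\tau)=O(r\sqrt\tau)$ per task.

Let $C_2\ge1$ be the constant of Theorem 2.

*Part 1.* For fixed $r$ we have $\Lambda(r)=\frac14(m-1+2\kappa+o(1))\log\tau$. Hence $b/\Lambda(r)\to d-d_\beta$.

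For $r=\lceil\max\{m,d_\beta\}\rceil+1$, the memory required by Theorem 1 is eventually below $b$. This gives both upper bounds.

If $d_\beta\ge2C_2m$, take $r=d_\beta/(2C_2)$. The memory required by Theorem 2 is then eventually above $b$, which gives the lower bound.

*Part 2.* Theorem 1 uses at most $d\log(d/r)+C_\rho d$ bits, where $C_\rho$ depends only on $\rho$. So $r=\lceil2^{C_\rho}d\,2^{-b/d}\rceil$ is attainable.

For the lower bound, apply Theorem 2 to unit-norm tasks. Since $r\log(d/r)\le d$, meta-regret $Nr\sqrt\tau$ requires $b\ge d\log(d/r)-2C_2d$. This fails for $r=2^{-2C_2-1}d\,2^{-b/d}$, which lies in $[1,d/2]$ when $d\,2^{-b/d}\ge C$. ∎
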